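# Homogeneous Hierarchies of Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime hierarchical clustering edits a binary tree by local moves until the tree is homogeneous, meaning that siblings are always at least as close to each other as to their parent's sibling. For single linkage, a generic data set has exactly one homogeneous tree. We show that for complete, average, minimax and Ward's linkages the number has the largest possible growth exponent, even on typical data. With high probability, $n$ uniform points in the unit square have $n^{(1-o(1))n}$ homogeneous trees for each of these linkages. For Ward's linkage the count is within a factor $e^{O(n)}$ of the number of all trees. Almost all homogeneous trees share only $o(n)$ nontrivial clusters with the batch tree. For complete, minimax and Ward's linkages, the same counts are attained by trees whose cophenetic correlation with the data tends to zero.

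**Keywords:** Hierarchical Clustering, Homogeneity, Anytime Algorithm, Nearest Neighbor Interchange, Local Optima, Lower Bounds

## 1 Introduction

A cluster hierarchy over a large or changing data set is expensive to rebuild, so it is attractive to repair it locally. A method of this kind stops when every small piece of the tree passes a test. Its guarantees therefore depend on how much the local tests reveal about the whole tree.

Arslan and Koditschek [1] introduced such a test, *homogeneity*, and a method that reaches a homogeneous hierarchy from any initial tree by nearest neighbor interchange (NNI) moves. They proved termination for single, complete, average, minimax and Ward's linkages. For single linkage they also proved that homogeneity characterizes the output of batch agglomerative clustering. They raised the question of how widely the outcomes of local restructuring can vary on a fixed data set. In their experiments, which included uniform samples of the unit square, the anytime versions of average and Ward's linkages matched the batch versions in cophenetic correlation. One might thus hope that the single linkage theorem extends to other linkages, at least approximately and on typical data. This paper shows that it does not.

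### 1.1 Contributions of The Paper

We count the homogeneous hierarchies of $n$ uniform points in the unit square, the synthetic benchmark of [1]. These hierarchies are exactly the possible outputs of the anytime method. Table 1 summarizes the results. There are at most $2^n n!$ hierarchies altogether, so each of our bounds determines the logarithm of the count asymptotically.

**Table 1: Homogeneous hierarchies of a uniform planar sample, with high probability**

| Linkage | Number | Attained with cophenetic correlation $o(1)$ |
|---|---|---|
| Single [1] | $1$ | not considered |
| Complete | $\ge n!/(\log n)^{O(n)}$ | yes |
| Minimax | $\ge n!/(\log n)^{O(n)}$ | yes |
| Average | $\ge n!/(\log n)^{O(n)}$ | open |
| Ward | $\ge n!/e^{O(n)}$ | yes |

The constructions share one mechanism. When consecutive splits point in perpendicular directions, siblings can overlap almost entirely and still pass the test. The main difficulty is that we cannot choose the data: every sample point must be used, and the test must hold exactly at every node.

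### 1.2 A Brief Summary of Related Literature

Local restructuring appears in the incremental method of Widyantoro, Ioerger and Yen [14] and in the later PERCH [7] and GRINCH [9] algorithms. The latter two recover a flat clustering under separation assumptions.

After [1], the closest work is that of Jowhari [6], who studies NNI local search for Dasgupta's cost [3]. His local optimality condition is average linkage homogeneity, stated for similarities. He proves that every local optimum earns at least the Moseley–Wang revenue [10] that a random tree earns in expectation. Our average linkage result counts these local optima for the similarity $\sqrt2-\|x-y\|$.

Lower bounds for batch linkage methods, such as those in [4, 5], concern the approximation ratio of the greedy tree on designed inputs. We know of no earlier lower bound on the growth of the number of homogeneous hierarchies, for either designed or random data.

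Our proofs borrow three classical devices: digit reversal as in the van der Corput sequence, Crofton's differentiation of mean distances, and Khinchine's representation of unimodal laws.

### 1.3 Organization of The Paper

Section 2 fixes notation. Section 3 states the main theorem and develops the common tools. Sections 4, 5 and 6 prove the theorem for complete and minimax, average, and Ward's linkages, respectively. Section 7 lists open questions.

## 2 Background & Notation

### 2.1 Data Sets

The data are $n$ independent uniform points of $[0,1]^2$, with the Euclidean distance. An event holds *with high probability* (whp) if its probability tends to one.

We repeatedly use the following consequence of Chernoff's bound. Cut the square into equal cells, each with expected count $\nu=\Omega(\log^2n)$. Then whp every cell contains $\nu+O(\sqrt{\nu\log n})$ points. Our estimates are uniform over the samples satisfying the stated events and over all choices made in the constructions.

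### 2.2 Hierarchies and Linkages

A *hierarchy* is an unordered rooted binary tree whose leaves are the data points. We identify each node with its cluster, the set of points below it. The number of hierarchies is $(2n-3)!!\le2^nn!$.

For disjoint sets $A,B$, the single, complete and average linkages $\zeta_S,\zeta_C,\zeta_A$ are the minimum, maximum and mean of $\|x-y\|$ over $A\times B$. The minimax [2] and Ward's [13] linkages are
$$
\zeta_M(A,B)=\min_{x\in A\cup B}\max_{y\in A\cup B}\|x-y\|,\qquad
\zeta_W(A,B)=\frac{|A||B|}{|A|+|B|}\,\|c(A)-c(B)\|^2,
$$
where $c$ denotes the centroid.

**Definition 1** ([1]). Let $P$ be a node with children $A,B$ and sibling $Q$. The *test at $P$* is
$$
\zeta(A,B)\le\min\{\zeta(A,Q),\zeta(B,Q)\}. \tag{1}
$$
Its *margin* is the right side minus the left side. A hierarchy is *$\zeta$-homogeneous* if it passes the test at every interior node other than the root.

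The letters $A,B,P,Q$ keep these roles throughout. Since $A$ denotes either child, it suffices to compare $\zeta(A,B)$ with $\zeta(A,Q)$.

Every finite set has a homogeneous hierarchy for each of the five linkages [1, Theorem 2 and Appendix B]. For single linkage it is unique when all distances are distinct [1, Theorem 1].

An *NNI move* exchanges a node with its parent's sibling. At most $C_0^{\,n+k}$ hierarchies lie within $k$ moves of a given one, where $C_0$ is an absolute constant, and any two hierarchies are $O(n\log n)$ moves apart [8, 11].

### 2.3 Cophenetic Correlation

Choose two data points independently and uniformly. Let $D$ be their distance and $I$ the smallest cluster containing both. The *cophenetic correlation* [12] is the correlation of $D$ with a height $U$ assigned to $I$. In [1], $U$ is the linkage between the children of $I$, with average linkage substituted for Ward's, and $U=0$ on leaves. Our bounds hold for every nonconstant function $U$ of $I$.

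## 3 The Spread of Homogeneous Hierarchies

Our main result is:

**Theorem 1.** *There are a constant $C$ and a sequence $\varepsilon_n\to0$ such that the following hold whp.*

*(a) For each $\zeta\in\{\zeta_C,\zeta_M,\zeta_A\}$, the sample has at least $n!/(\log n)^{Cn}$ homogeneous hierarchies.*

*(b) For $\zeta_W$, it has at least $n!/C^n$ homogeneous hierarchies.*

*(c) For $\zeta_C,\zeta_M,\zeta_W$, these bounds remain true when we count only hierarchies whose cophenetic correlation is at most $\varepsilon_n$ in absolute value.*

Consequently, no single tree approximates the typical homogeneous hierarchy:

**Corollary 1.** *For each of these four linkages, the following holds whp. Let $\tau$ be any hierarchy, for example the batch tree. All but a $2^{-n}$ fraction of the homogeneous hierarchies share $O(n\log\log n/\log n)$ non-singleton clusters with $\tau$ and lie $\Omega(n\log n)$ NNI moves from it.*

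*Proof.* Fix $k$ non-singleton proper clusters of $\tau$. Together with the root, they are the interior nodes of a tree whose out-degrees satisfy $\sum_i(d_i-2)=n-k-2$. This tree has $\prod_i(2d_i-3)!!\le(2n)^{n-k}$ binary refinements. Hence at most $4^nn^{n-k}$ hierarchies share $k$ or more such clusters with $\tau$.

If $k$ is a large multiple of $n\log\log n/\log n$, this number is less than $2^{-n-1}n!/(\log n)^{Cn}$. The same is true of $C_0^{\,n+k}$ if $k$ is a small multiple of $n\log n$. ∎

### 3.1 Skeletons

A *skeleton* is an ordered binary tree whose leaves carry the parts of a partition of the data. We call these parts *groups*. We *complete* a skeleton by placing a homogeneous hierarchy on each group. The only tests left to check are then those at the nodes of the skeleton, including its leaves.

A hierarchy has fewer than $2^n$ orderings, so it completes fewer than $2^n$ skeletons of a given shape. This gives a way to count:

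**Lemma 1.** *Suppose all but $O(n/\log n)$ points of a skeleton are divided into $(\log n)^{O(1)}$ classes, and each group containing such a point has size $(\log n)^{O(1)}$. Suppose every permutation of the points within their classes gives a skeleton with a homogeneous completion. Then these completions include $n!/(\log n)^{O(n)}$ distinct hierarchies.*

*Proof.* If $n'$ points form $b$ classes, there are at least $n'!/b^{n'}\ge n!\,n^{-(n-n')}b^{-n}$ permutations. Here $n^{n-n'}=e^{O(n)}$. If the relevant groups have size at most $s$, at most $s^n$ permutations give the same skeleton. Divide by $2^ns^n$. ∎

Call a sequence of hierarchies *mixing* if, for each fixed $\ell$, there are eventually $2^\ell$ clusters at depth $\ell$, each of size $(1+o(1))n/2^\ell$ and each with empirical law converging weakly to the uniform law on the square. Mixing hierarchies fail the validation criterion:

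**Lemma 2.** *The cophenetic correlation of a mixing sequence tends to zero.*

*Proof.* Since $U$ is a function of $I$, the Cauchy–Schwarz inequality gives
$$
\operatorname{Corr}(D,U)^2\le\operatorname{Var}(\mathbb E[D\mid I])/\operatorname{Var}D.
$$
The denominator has a positive limit. If $I$ has depth less than $\ell$, then $\mathbb E[D\mid I]$ is the average linkage of its children, which tends to the mean distance of the square. The remaining event has probability $2^{-\ell}+o(1)$, and $0\le D\le\sqrt2$. So the numerator is at most $2^{1-\ell}+o(1)$ for every $\ell$. ∎

Two of our constructions use the same tree:

**Definition 2.** Given positive *steps* $a_1,\dots,a_h$, put $v_{2i-1}=(a_i,0)$ and $v_{2i}=(0,a_i)$. The *sum tree* is the complete binary tree of height $2h$, with positions assigned as follows. The root has position $0$. A node of height $j$ and position $p$ has children at positions $p$ and $p+v_j$.

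## 4 Complete & Minimax Linkages

Here we split the square by its least significant binary digits first.

### 4.1 Construction

Choose $h$ with $\log^2n\le n/4^h<4\log^2n$, and take the steps $a_i=2^{-i}$. The leaves of the sum tree are the lower left corners of the $4^h$ cells of side $2^{-h}$. The *box* of a node is the bounding rectangle of its cells. At height $j$ its sides are
$$
1-2^{-\lceil j/2\rceil}+2^{-h}\quad\text{and}\quad1-2^{-\lfloor j/2\rfloor}+2^{-h}.
$$
Let $\Delta_j$ be its diagonal. Since $\Delta_{j+1}^2-\Delta_j^2\ge\|v_{j+1}\|/2$ and $\Delta_{j+1}+\Delta_j<3$,
$$
\Delta_{j+1}-\Delta_j\ge\|v_{j+1}\|/6. \tag{2}
$$

The skeleton consists of the nodes of height at least one. Initially, the group of a node of height one consists of the points in its two cells. Put $\eta=2^{-h}/100$. Whp, every square of the grid of side $\eta/2$ contains $1+o(1)$ times its expected number of points, which is $\Theta(\log^2n)$. We now take three steps.

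**Anchors.** In each cell, mark four points, one within $\eta$ of each corner.

**Prototypes (minimax only).** The *target* of a node is the center of its box, lowered by $1/12$ if the node has height two or three. For each skeleton node, choose a different unmarked point within $\eta$ of its target, and call it the node's *prototype*. This is possible because targets of equal height are at least $2^{-h}$ apart, so each square of side $\eta/2$ contains only $O(\log n)$ targets.

Move the prototype of a node of height one into that node's group. For a node of height $j\ge2$ and position $p$, move it into the group of the descendant of height one specified below.

| Height | Position of the descendant | Target minus center of the descendant's box |
|---|---|---|
| $j=2$ | $p$ | $(0,\frac16)$ |
| $j=3$ | $p+(\frac14,0)$ | $(-\frac18,\frac16)$ |
| $j\ge4$ | $p+(\frac14,\frac12-2^{-\lfloor j/2\rfloor})$ | $(-2^{-\lceil j/2\rceil-1},\,2^{-\lfloor j/2\rfloor-1})$ |

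The descendant is always the lower of two siblings, and the last column lies in $[-\frac18,0]\times[0,\frac16]$. Thus every prototype lies in the box of each proper ancestor of its new group.

**Shuffling.** Let $\rho$ be a power of two with $1/\log n\le\rho<2/\log n$. Consider the grid squares of side $\rho$ at distance at least $200\rho$ from the boundary. Within each, permute arbitrarily the points that are neither anchors nor prototypes.

### 4.2 Proof of Homogeneity

The following proves Theorem 1 for complete and minimax linkages:

**Proposition 1.** *For large $n$, every completion of these skeletons is homogeneous for the respective linkage. The completions are mixing and include $n!/(\log n)^{O(n)}$ hierarchies.*

*Proof.* First let $P$ have height one. Its two cells lie at the ends of a horizontal segment of length $\frac12$. Those of $Q$ are displaced vertically by $\frac12$. For complete linkage, any split of $P$ satisfies
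$$
\zeta_C(A,B)\le\tfrac12+o(1),\qquad\zeta_C(A,Q)\ge\tfrac{\sqrt2}2-o(1).
$$
For minimax linkage, all of $P$ lies within $\frac14+o(1)$ of its own prototype, and the vertical gap between $P$ and $Q$ is at least $\frac13-o(1)$. Hence $\zeta_M(A,B)\le\frac14+o(1)$ and $\zeta_M(A,Q)\ge\frac13-o(1)$.

Now let $P$ have height $j\ge2$, and put $v=\|v_{j+1}\|$, so that $\eta\le v/100$. We claim that $P$ lies within $v/50$ of its box. If $v\ge100\rho$, this holds because shuffling replaces a point by one within $2\rho$ of it. Otherwise both sides of the box exceed $1-2v>1-200\rho$. The box then contains every shuffled square, and so it contains $P$.

The box of $A$ contains a full side of the box of $P$ parallel to $v_{j+1}$. One end of this side is a corner of the box of $P\cup Q$, and the opposite corner belongs to the box of $Q$. The anchors at these two corners give
$$
\zeta_C(A,Q)\ge\Delta_{j+1}-2\eta,\qquad\zeta_M(A,Q)\ge\Delta_{j+1}/2-\eta.
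$$
On the other hand, $\zeta_C(A,B)\le\Delta_j+v/25$. For $j\ge4$, the prototype of $P$ gives $\zeta_M(A,B)\le\Delta_j/2+\eta+v/50$. Both tests follow from (2).

For $j=2$ and $j=3$, the prototype bounds $\zeta_M(A,B)$ by $5/12+o(1)$ and $\sqrt{145}/24+o(1)$, respectively. The corresponding values of $\Delta_{j+1}/2$ tend to the larger numbers $\sqrt{13}/8$ and $3\sqrt2/8$. This proves homogeneity.

There are $O(n/\log^2n)$ anchors and prototypes, and $O(n/\log n)$ points outside the shuffled squares. Lemma 1 gives the count.

Finally, the cells of a node at fixed depth $2\ell$ form one residue class modulo $2^\ell$ in each coordinate. All cells have asymptotically equal counts. Prototypes affect $o(n)$ points, and shuffling changes positions by $o(1)$. So the hierarchies are mixing. ∎

## 5 Average Linkage

For average linkage we use a sum tree in which many leaves share each position. It covers the square evenly except near the boundary, which we attach separately.

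### 5.1 Nondecreasing Steps

Convexity controls the tests in the sum tree:

**Lemma 3.** *Suppose $a_1\le\dots\le a_h$ and $\sum a_i\le1$. Identify each node of the sum tree with the multiset of positions of its leaves. Then every test for $\zeta_A$ has margin at least $a_1^4/128$.*

*Proof.* Let $P$ have height $2i-1$ or $2i$, and write $a=a_i$. Let $W$ be the difference of two independent uniform elements of a node of height $2i-2$. Its coordinates are independent, symmetric and identically distributed. Therefore
$$
F(u,v)=\mathbb E\|W+(u,v)\|
$$
is convex, even in each variable, and symmetric in $u,v$.

For every argument used below, and every argument between them, $\|W+(u,a)\|\le2$. On the event $W_2\ge0$, which has probability at least $\frac12$,
$$
\partial_u^2\|W+(u,a)\|=\frac{(W_2+a)^2}{\|W+(u,a)\|^3}\ge\frac{a^2}8.
$$
So $F(u,a)-a^2u^2/32$ is convex in $u$ on the relevant range.

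If $P$ has height $2i-1$, then $\zeta_A(A,B)=F(0,a)$ and $\zeta_A(A,Q)=\frac12[F(0,a)+F(a,a)]$. The margin is
$$
\tfrac14[F(-a,a)-2F(0,a)+F(a,a)]\ge a^4/64.
$$

If $P$ has height $2i$, put $b=a_{i+1}$ and $G(u)=\frac12[F(u,0)+F(u,a)]$. Then
$$
\zeta_A(A,B)=G(a),\qquad\zeta_A(A,Q)=\tfrac14[G(b-a)+2G(b)+G(b+a)].
$$
The last expression is even and convex in $b$, so it is at least its value at $b=a$. The margin is therefore at least
$$
\tfrac14[G(0)-2G(a)+G(2a)]\ge a^4/128.\qquad∎
$$

### 5.2 Covering the Interior

Let $t=\lfloor\log_2\log n\rfloor$, $g=2^{7t}$ and $L=2^{9t}$. Choose $r$ with $\log^9n\le n/(4^rL^2)<4\log^9n$. Take the nondecreasing integer steps
$$
\underbrace{g,\dots,g}_{r};\qquad g,\ g+1,\ g+2,\ g+4,\dots,\ g+g/2;\qquad2g,\ 4g,\dots,\ L/2.
$$
The first two lists have total $\sigma=\Theta(g\log n)=\Theta(L/\log n)$. All subset sums lie in $\{0,\dots,N-1\}$, where $N=\sigma+L-2g+1$. Let $\mu(x)$ be the number of subsets of the steps with sum $x$. Then
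$$
\mu(x)\le2^r,\qquad\text{with equality for }\sigma\le x<L. \tag{3}
$$
Indeed, fix a subset of the first list. The second list represents each residue modulo $2g$ exactly once, so $x$ determines its subset. The remainder is a multiple of $2g$. The third list represents it once if it lies in $[0,L)$, and otherwise not at all.

Divide the steps by $N$, and cut the square into $N\times N$ cells. Divide the points of each cell into $4^r$ parts as evenly as possible. Whp all parts have size $K+O(1)$, where $K=n/(4^rN^2)=\Theta(\log^9n)$. By (3), we can give a different part of cell $(x,y)$ to each of the $\mu(x)\mu(y)$ leaves at its lower left corner. This defines a skeleton on a subset $Y_0$ of the data.

Every test below $Y_0$ holds for large $n$. At a leaf, the diameter is at most $\sqrt2/N$, while the sibling is at distance at least $(g-1)/N$. At an interior node, Lemma 3 gives a margin $\Omega(\log^{-8}n)$. Replacing the leaf positions by the actual groups changes each linkage by only $O(1/N+1/K)=O(\log^{-9}n)$.

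The set $Y_0$ contains all but $O(n/\log n)$ points. Its children are asymptotically uniform on the lower and upper halves of the square. By exchanging the axes in Definition 2, we can instead make them the left and right halves, without changing $Y_0$.

### 5.3 Attaching the Boundary

Let $f(x)$ be the mean distance from $x$ to a uniform point of the square, and let $\kappa$ be the mean of $f$ over the square. We need the following comparisons:

**Lemma 4.** *The mean distance between the square and one of its sides is $5\kappa/4$. The mean distance between the left and right halves is smaller. The mean distance between two different sides is larger.*

*Proof.* The integral of $\|x-y\|$ over $[0,s]^2\times[0,s]^2$ is $\kappa s^5$. Differentiate at $s=1$. Each of the four upper limits contributes the mean distance between the square and a side, which proves the first claim.

Let $\kappa'$ be the mean distance within one half, and let $(X,Y)$ be the difference of two uniform points of the square. By symmetry and the strict triangle inequality,
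$$
\kappa'=\tfrac12\mathbb E\big[\|(X,Y/2)\|+\|(X/2,Y)\|\big]>\tfrac34\kappa.
$$
The mean distance between the halves is $2\kappa-\kappa'<5\kappa/4$.

For adjacent sides the mean distance is $f(0,0)$. For opposite sides it is at least $1>f(0,0)$. Along a side, $f$ is strictly convex and equals $f(0,0)$ at both ends. Hence $f(0,0)>5\kappa/4$. ∎

We can now prove Theorem 1 for average linkage:

**Proposition 2.** *Whp the sample has at least $n!/(\log n)^{O(n)}$ hierarchies that are $\zeta_A$-homogeneous.*

*Proof.* Assign each unused point to its nearest side. This gives four strips of width at most $\sigma/N=o(1)$.

Each strip is asymptotically uniform along its side. To see this, note that $\mu$ is symmetric and $\sum_x\mu(x)=2^rL$. Each column more than $\sigma$ cells from the vertical sides therefore has exactly $4^r(N-L)/2=\Theta(4^r\sigma)$ unused parts at either end. The same holds for rows. The corner regions contribute only $O(4^r\sigma^2)=o(4^r\sigma N)$ parts.

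For $i=1,\dots,4$, let $S_i$ be a remaining strip that minimizes $\zeta_A(Y_{i-1},S_i)$. Create a node $Y_i$ with children $Y_{i-1}$ and $S_i$, treating each strip as a group. Orient the sum tree so that the line between the halves of $Y_0$ is perpendicular to the side of $S_1$. Three kinds of tests remain.

*At $Y_0$.* By symmetry, the linkage of either half with $S_1$ tends to $5\kappa/4$. The linkage between the halves has a smaller limit by Lemma 4.

*At $Y_i$ for $1\le i\le3$.* The choice of $S_i$ gives $\zeta_A(Y_{i-1},S_i)\le\zeta_A(Y_{i-1},S_{i+1})$. Lemma 4 gives $\zeta_A(Y_{i-1},S_i)<\zeta_A(S_i,S_{i+1})$ for large $n$.

*At a strip $S=A\cup B$.* Choose $x\in A$, $y\in B$ and $z\in S$ independently and uniformly, and project them onto the side. By the uniformity of the strip,
$$
\zeta_A(A,B)=\Pr(z\text{ lies strictly between }x\text{ and }y)+o(1).
$$
Given $z\in A$, the points $x,z$ are exchangeable, so this probability is at most $\frac12$. The same holds given $z\in B$. On the other hand, the sibling $Q$ is asymptotically uniform on the square. Thus $\zeta_A(A,Q)$ is at least the minimum of $f$ on the boundary, less $o(1)$. That minimum exceeds $\frac12$.

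These arguments apply to every division of the cells into parts of the prescribed sizes. Apply Lemma 1, with the fully used cells as classes. ∎

## 6 Ward's Linkage

Ward's linkage depends only on masses and centroids, so it is defined for finite measures as well as point sets. We first build a fixed tree of measures whose root split is weak. We then join linearly many perturbed copies of it.

### 6.1 A Template

For perpendicular splits, the test reduces to monotonicity:

**Lemma 5.** *If $c(A)-c(B)$ is perpendicular to $c(P)-c(Q)$ and $\zeta_W(A,B)<\zeta_W(P,Q)$, then the test at $P$ holds strictly.*

*Proof.* Let $a,b,q$ be the masses of $A,B,Q$. We have $c(A)-c(Q)=\frac b{a+b}(c(A)-c(B))+c(P)-c(Q)$. Pythagoras' theorem gives
$$
\zeta_W(A,Q)=\frac{bq\,\zeta_W(A,B)+a(a+b+q)\,\zeta_W(P,Q)}{(a+b)(a+q)}.
$$
The two coefficients are positive and sum to one. ∎

In this section we complete each group by recursively choosing a split that maximizes $\zeta_W$, that is, an optimal 2-means split. The result is homogeneous. Indeed, the sum of Ward's linkages does not depend on the tree [1, Appendix A], so
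$$
\zeta_W(A,B)+\zeta_W(P,Q)=\zeta_W(A,Q)+\zeta_W(A\cup Q,B),
$$
and maximality of $\zeta_W(P,Q)$ implies (1).

The tree of measures, which we call the *template*, has the following properties:

**Lemma 6.** *There are an integer $k$, a number $\varepsilon>0$ and a finite binary tree of nonzero measures on $[0,k]^2$ as follows. Each measure has constant density on each unit cell, each interior node is the sum of its children, and the root is Lebesgue measure. Moreover:*

*(i) All tests at interior nodes hold strictly.*

*(ii) The centroids of the root's children differ horizontally, and their linkage is at most $k^2/32^2$.*

*(iii) Let $P,Q$ be finite sets whose counts in the unit cells, after a common rescaling, are within factors $1\pm\varepsilon$ of the cell masses of a leaf and its sibling. Then every split of $P$ that maximizes $\zeta_W$ passes the test against $Q$.*

*Proof.* Let $\alpha_a$ be obtained from Lebesgue measure on $[0,a]$ by spreading the mass in each interval $[i,i+1]$, $i\in\mathbb Z$, evenly over that interval. Put $w(a,b)=\zeta_W(\alpha_a,\alpha_b-\alpha_a)$ for $a<b$. Spreading moves each centroid by at most $\frac12$, so for $b\ge20$,
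$$
ab(b-a)/5\le w(a,b)\le ab(b-a)/3. \tag{4}
$$

Fix a large integer $R$, as specified in Appendix A. Start with $b_0=2R$ and $b_1=3R$, so that $w_1:=w(b_0,b_1)=3R^3/2$. Choose $w_1<w_2<\cdots<2R^3$. By continuity, choose $b_i>b_{i-1}$ with $w(b_{i-1},b_i)=w_i$. From (4),
$$
b_i\to\infty,\qquad b_i\le\tfrac32b_{i-1},\qquad b_i-b_{i-1}\le10R^3/b_{i-1}^2.
$$

For a large integer $k$, discard the terms above $k-20R^3/k^2$ and append $k$. The last retained term $b$ satisfies $b\ge k/2$ and $20R^3/k^2\le k-b\le60R^3/k^2$. Hence $2R^3\le w(b,k)\le20R^3$. We now have a finite sequence ending at $k$, with $b_i\le\frac32b_{i-1}$ and with strictly increasing values $w_i=w(b_{i-1},b_i)\le20R^3$.

For $i\ge1$, define
$$
\Gamma_{2i-1}=\alpha_{b_{i-1}}\otimes\alpha_{b_i},\qquad\Gamma_{2i}=\alpha_{b_i}\otimes\alpha_{b_i}.
$$
For $j\ge2$, the children of $\Gamma_j$ are $\Gamma_{j-1}$ and the *slab* $\Gamma_j-\Gamma_{j-1}$. The leaves are the slabs and the *core* $\Gamma_1$.

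The centroid differences of successive splits are alternately horizontal and vertical. Their linkages are
$$
w_1b_1<w_2b_1<w_2b_2<w_3b_2<\cdots,
$$
so Lemma 5 gives (i). At the root the centroid difference is horizontal and the linkage is at most $20R^3k$, which gives (ii) for large $k$. Appendix A proves (iii). ∎

### 6.2 Joining Copies of the Template

Fix the template, and rescale the data to $[0,k]^2$. Let $K$ be a large constant, and choose $h$ with $K\le n/2^h<2K$. Implied constants may depend on the template, but not on $K$ until $K$ is fixed. Put
$$
n_j=2^{j-h}n,\qquad\delta_j=\tfrac1{32}\left(\tfrac45\right)^j.
$$

Take a complete binary tree of height $h$, and attach a copy of the template at each leaf. All nodes of these copies are said to have height zero. Give the root the *shift* $0$. A node of height $j\ge1$ and shift $s$ gives its children the shifts $s\pm\delta_je_j$, where the unit vector $e_j$ is vertical for odd $j$ and horizontal for even $j$. All nodes of a template copy share one shift. Every shift satisfies $|s_1|+|s_2|\le\frac18$.

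Cut each unit cell into four quarters. The center of a quarter $q$ differs from the center of its cell by $\xi_q/4$, where $\xi_q\in\{\pm1\}^2$. For a copy of a template node $\Gamma$ with shift $s$, define its *ideal measure* by placing at the center of each quarter $q$ the mass
$$
\frac{n_0}{k^2}\,\Gamma(q)\,(1+4\,\xi_q\cdot s). \tag{5}
$$
The last factor lies in $[\frac12,\frac32]$. It preserves the mass of each cell and translates its centroid by $s$. So (5) has centroid $c(\Gamma)+s$.

The ideal measure of a higher node is the sum of those of its children. For a node of height $j$ and shift $s$, it puts mass $n_j(1+4\,\xi_q\cdot s)/(4k^2)$ at each quarter.

All tests at interior nodes hold strictly for the ideal measures. Inside a copy this is Lemma 6(i). A split at height $j\ge1$ has direction $e_j$ and linkage $n_j\delta_j^2$, which grows by the factor $32/25$ per level. The root split of a copy has horizontal direction and linkage at most $n_0\delta_0^2$. So Lemma 5 covers the other tests.

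After masses are divided by $n_j$ and lengths by $\delta_j$, the masses and centroids in these tests form finitely many configurations up to rigid motion. Hence there is $\gamma>0$, independent of $K$ and $n$, with the following property.

$(*)$ *The tests at interior nodes remain valid if each node of height $j$ has its mass changed by a factor within $1\pm\gamma$ and its centroid moved by at most $\gamma\delta_j$.*

### 6.3 Distributing the Sample

The following completes the proof of Theorem 1:

**Proposition 3.** *Whp the sample has a mixing family of at least $n!/C^n$ hierarchies that are $\zeta_W$-homogeneous.*

*Proof.* Define the bounded map
$$
\phi(x)=\big(x,\ \mathbf 1_{[0,x_1]\times[0,x_2]}\big)\in\mathbb R^2\oplus L^2([0,k]^2).
$$
The mean of $\phi$ records the centroid, and convergence of its means implies weak convergence of laws. By Chebyshev's inequality, whp each quarter $q$ contains $N_q=(1+O(n^{-2/5}))\,n/(4k^2)$ points, and their mean of $\phi$ is within $O(n^{-2/5})$ of its mean over $q$.

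*Sizes.* To a leaf $\Gamma$ with shift $s$, assign the quota $N_q2^{-h}\cdot4\Gamma(q)(1+4\,\xi_q\cdot s)$ from quarter $q$. These quotas sum to $N_q$. Make them integers by rounding down their partial sums in left-to-right order and taking differences. The leaves below any node are consecutive, so its total quota changes by less than one. Zero quotas remain zero. Nonzero quotas at height $j$ are $\Theta(n_j)$.

*Choices.* Distribute the points from the root downward, separately in each quarter. At height $j\ge1$, divide them between the two children. At the root of a copy, divide them among its boundedly many leaves.

For a random $s$-element subset of a bounded family of vectors, the expected squared distance between its mean and the family's mean is $O(1/s)$. By Markov's inequality, at least half of the divisions at any node of height $j$ change the mean of $\phi$ by $O(n_j^{-1/2})$ in every nonempty part. Allow only these divisions.

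*Homogeneity.* The errors along a path from the root form a geometric series. So at a node of height $j$, the mean of $\phi$ in each occupied quarter is within $O(n_j^{-1/2}+n^{-2/5})$ of its uniform value. The counts agree with the ideal masses up to a relative error $O(n_j^{-1}+n^{-2/5})$. Since $2^{-2/5}<\frac45$, both errors are
$$
O(n_j^{-2/5})=O(K^{-2/5}\delta_j).
$$
Fix $K$ so large that $(*)$ and Lemma 6(iii) apply. Completing the groups by optimal splits then gives a homogeneous hierarchy.

*Counting.* There are $O(n)$ divisions, and at least half of the choices are allowed in each. Every group has at most $3K$ points. The multinomial coefficients telescope, so the number of skeletons is at least
$$
2^{-O(n)}\,\frac{\prod_qN_q!}{(3K)^n}\ \ge\ 2^{-O(n)}\,\frac{n!}{(12k^2K)^n}.
$$
Dividing by $2^n$ gives the bound on the number of hierarchies.

*Mixing.* At a fixed depth, the shifts and all the errors above tend to zero. Each cluster at that depth therefore has the required size and an asymptotically uniform law. ∎

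## 7 Conclusions

Among the five linkages considered in [1], single linkage is the only one for which homogeneity determines the hierarchy even approximately. For the other four, a typical uniform planar sample has $n^{(1-o(1))n}$ homogeneous hierarchies (Theorem 1). Almost all of them are as far from the batch tree as the NNI diameter allows, up to a constant factor (Corollary 1). For complete, minimax and Ward's linkages, homogeneity guarantees no positive constant cophenetic correlation.

These results concern the set of possible outputs. They do not show that a run from a uniformly random tree is likely to end badly. They do show that any guarantee of agreement with the batch tree must use the initialization or the dynamics, in addition to the stopping rule.

Three questions remain open. Can the factor $(\log n)^{O(n)}$ be reduced to $e^{O(n)}$ for complete, minimax and average linkages? Can an average linkage homogeneous hierarchy of a uniform sample have vanishing cophenetic correlation? How large are the basins of attraction of the hierarchies constructed here?

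## References

[1] O. Arslan and D. E. Koditschek. Anytime hierarchical clustering. arXiv:1404.3439, 2014.

[2] J. Bien and R. Tibshirani. Hierarchical clustering with prototypes via minimax linkage. *J. Amer. Statist. Assoc.*, 106, 2011.

[3] S. Dasgupta. A cost function for similarity-based hierarchical clustering. In *STOC*, 2016.

[4] S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.*, 70, 2005.

[5] A. Großwendt, H. Röglin, and M. Schmidt. Analysis of Ward's method. In *SODA*, 2019.

[6] H. Jowhari. Hierarchical clustering via local search. arXiv:2405.15983, 2024.

[7] A. Kobren, N. Monath, A. Krishnamurthy, and A. McCallum. A hierarchical algorithm for extreme clustering. In *KDD*, 2017.

[8] M. Li, J. Tromp, and L. Zhang. On the nearest neighbour interchange distance between evolutionary trees. *J. Theor. Biol.*, 182, 1996.

[9] N. Monath, A. Kobren, A. Krishnamurthy, M. Glass, and A. McCallum. Scalable hierarchical clustering with tree grafting. In *KDD*, 2019.

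[10] B. Moseley and J. Wang. Approximation bounds for hierarchical clustering: Average linkage, bisecting k-means, and local search. In *NIPS*, 2017.

[11] D. D. Sleator, R. E. Tarjan, and W. P. Thurston. Short encodings of evolving structures. *SIAM J. Discrete Math.*, 5, 1992.

[12] R. R. Sokal and F. J. Rohlf. The comparison of dendrograms by objective methods. *Taxon*, 11, 1962.

[13] J. H. Ward. Hierarchical grouping to optimize an objective function. *J. Amer. Statist. Assoc.*, 58, 1963.

[14] D. H. Widyantoro, T. R. Ioerger, and J. Yen. An incremental approach to building a cluster hierarchy. In *ICDM*, 2002.

## Appendix A: Tests at the Leaves of the Template

We prove Lemma 6(iii). The constants are chosen in the order $R$, $k$, $\varepsilon$.

We use one elementary fact. Split the uniform law on an interval of length $H$ into two measures of masses $\theta$ and $1-\theta$. The centroid of the first is within $(1-\theta)H/2$ of the midpoint. Consequently, the two centroids are at most $H/2$ apart.

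### A.1 Slabs

After exchanging the axes if necessary, a slab and its sibling have the cell masses of $[a,b]\times[0,H]$ and $[0,a]\times[0,H]$, where $H\le b$ and $3R\le b\le\frac32a$.

Couple each coordinate of $P$, and of $Q$, monotonically with the corresponding uniform law. If $\varepsilon$ is small enough for the finite template, coupled points lie in the same or adjacent unit intervals. They are therefore at most $2$ apart.

Take any split $P=A\cup B$, and put
$$
\theta=|A|/|P|,\qquad d=(c(A)-c(B))/b,\qquad e=(c(P)-c(Q))/b.
$$
Up to errors $O(1/R)$, the couplings and the elementary fact give $e=(\frac12,0)$, $|d_1|\le\frac16$ and $|d_2|\le\frac12$. Also $|P|/|Q|\le\frac12+O(\varepsilon)$. The inequality $\zeta_W(A,B)<\zeta_W(A,Q)$ is equivalent to
$$
\|e+(1-\theta)d\|^2-\Big(1+\theta\frac{|P|}{|Q|}\Big)(1-\theta)\|d\|^2>0.
$$
Up to an error $O(1/R+\varepsilon)$ with an absolute constant, the left side is at least
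$$
\frac14-\frac{1-\theta}6-\frac5{12}\theta(1-\theta)=\frac{1-3\theta+5\theta^2}{12}\ge\frac{11}{240}.
$$
So every split passes the test when $R$ is large and $\varepsilon$ is small.

### A.2 The Core

We claim that (iii) holds at the core whenever $R$ is large and $\varepsilon\le1/R$. Otherwise, take counterexamples with $R\to\infty$, divide lengths by $R$, and normalize the masses. Along a subsequence, $P,Q,A,B$ converge weakly. Use the same letters for the limits.

Then $P$ and $Q$ are Lebesgue measure on $[0,2]\times[0,3]$ and $[2,3]\times[0,3]$, and $A+B=P$. The splits were optimal, so comparison with the cut at height $3/2$ shows that $A,B$ are nonzero and
$$
\zeta_W(A,B)\ge27/8. \tag{6}
$$

Write $A=\psi P$ with $0\le\psi\le1$. Put $\theta=|A|/|P|$, $d=c(A)-c(B)$ and $u=d/\|d\|$. For $Z$ uniform on the rectangle of $P$, let $X=u\cdot(Z-c(P))$.

The density of $X$ is a symmetric, possibly degenerate, trapezoid. It is therefore a mixture of uniform laws on intervals $[-V,V]$, and $\mathbb EV^2=3\,\mathbb EX^2$. Realize $V$ jointly with $Z$, and put $\theta_V=\mathbb E[\psi(Z)\mid V]$. The elementary fact gives
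$$
\theta(1-\theta)\|d\|=\mathbb E[X\psi(Z)]\le\mathbb E[V\theta_V(1-\theta_V)].
$$
Since $\theta_V(1-\theta_V)\le\frac14$, Jensen's inequality gives $\mathbb E[\theta_V^2(1-\theta_V)^2]\le\theta(1-\theta)/4$. By the Cauchy–Schwarz inequality, $\theta(1-\theta)\|d\|^2\le\frac34\mathbb EX^2$. Hence
$$
\zeta_W(A,B)=6\,\theta(1-\theta)\|d\|^2\le\tfrac92\,\mathbb EX^2=\tfrac38\,(4u_1^2+9u_2^2).
$$

Together with (6), this forces $u$ to be vertical and $\zeta_W(A,B)=27/8$. But $c(P)-c(Q)$ is horizontal and $\zeta_W(P,Q)=9/2$. By Lemma 5, the test holds strictly in the limit. It therefore holds for all late terms of the subsequence, a contradiction. ∎
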